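# Causes of Effects from Weak Covariates: What a causal diagram adds to prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a treatment benefits an individual, or probability of necessity and sufficiency (PNS), can usually only be bounded. Mueller, Li, and Pearl narrow the bounds with pre-treatment covariates and a causal diagram, but their gain is limited by how well the covariates predict the outcome. We ask whether a diagram can help when the covariates predict almost nothing, so that every stratum has response rates within $\delta$ of the population rates. When the confounded component of the outcome has a single latent variable, the answer is all or nothing, and three patterns of arrows decide it. If none is present, each bound moves by at most $24\delta$, whatever the number and size of the covariates. If one is present, then for every $\delta>0$, every joint distribution of the potential outcomes is identified exactly in some such population. We also give closed-form bounds based on the nuclear norm. On a family of random populations they nearly meet, while the stratified bounds barely improve on the experiment alone.

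## 1 INTRODUCTION

A randomized trial counts how many people do well with a treatment and how many do well without it. It does not count how many do well *because of* it. Suppose that half of the patients recover in each arm of a drug trial. The drug may be inert, or it may cure half of the patients and harm the other half. The fraction who benefit can be anywhere between 0% and 50%.

Suppose also that each patient answered two yes-or-no questions before treatment, each drawn by lottery from a large bank. The answers look useless. For every pair of questions and every pair of answers, the recovery rate in both arms is between 49% and 51%. The covariate bounds of Mueller, Li, and Pearl [2021] place the fraction who benefit between 0.4% and 49.9%.

Now add the assumption that each lottery affects only the answer to its own question. In the population of Section 4.1, which has exactly these statistics, it follows that the fraction who benefit is 40%. Nothing is assumed about monotonicity, functional form, or the number of hidden states.

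Mueller, Li, and Pearl found it surprising that a diagram should help once the causal effects are known. Their covariate bound, however, reads just one fact from the diagram: the covariates are not affected by the treatment. The narrowing itself comes from prediction. This suggests a question. **Which diagrams can reveal the distribution of individual responses when the covariates have almost no predictive power?** We give a complete graphical answer for diagrams with one latent variable in the outcome's confounded component.

## 2 PRELIMINARIES AND RELATED WORK

Let $X,Y\in\{0,1\}$ be the treatment and outcome, and let $R=(Y_0,Y_1)$ be the pair of potential outcomes. Then $\text{PNS}=P(Y_0=0,Y_1=1)$. Let $Z$ be a finite set of covariates with finite domains.

In the causal diagram $G$, the arrow $X\to Y$ is the only arrow leaving $X$ or $Y$. Latent variables are independent roots with unrestricted domains. Mechanisms are arbitrary and may ignore some of their parents.

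Write $W=(Z,X)$, where $X$ is the treatment taken without intervention. The *data* are the observational distribution $P(Z,X,Y)$ and the experimental distributions $P(Z,Y_x)$. By consistency and subtraction, knowing these is equivalent to knowing $P(W,Y_0)$ and $P(W,Y_1)$. Put
$$p_x=P(Y_x=1),\qquad p_x(w)=P(Y_x=1\mid W=w),\qquad \tau=p_1-p_0 .$$
We use the same notation $p_x(\cdot)$ when conditioning on part of $W$.

**Definition 1 (Identified set).** $\Theta$ is the set of values of PNS over all models that have diagram $G$ and reproduce the data.

**Definition 2 (Weak data).** The data are *$\delta$-weak* if $|p_x(w)-p_x|\le\delta$ for both $x$ and every $w$ of positive probability.

The experiment alone gives [Tian and Pearl, 2000]
$$\ell:=\max\{0,\tau\}\ \le\ \text{PNS}\ \le\ \min\{p_1,1-p_0\}=:u. \tag{1}$$
The covariate bounds of Mueller, Li, and Pearl [2021, Theorem 4] can be written as
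$$E\max\{0,\,p_1(W)-p_0(W)\}\ \le\ \text{PNS}\ \le\ E\min\{p_1(W),\,1-p_0(W)\}. \tag{2}$$
For fixed $z$, expanding the sum over the two values of $X$ gives the four arguments of their maximum and minimum. We call (2) the *stratified bounds*. On $\delta$-weak data, each is within $2\delta$ of its counterpart in (1).

Stratification was studied earlier by Kuroki and Cai [2011] and Dawid et al. [2017]. Xie and Li [2026] and Shu et al. [2026] extend diagram-based bounds to multi-valued variables. For binary $X$ and $Y$ with jointly measured pre-treatment covariates, the program of Xie and Li coincides with (2). Jonzon et al. [2025] show that averaging bounds on causal effects over strata can lose sharpness. Proxy methods can identify the law of $R$, but they add assumptions such as independence of $Y_0$ and $Y_1$ given a latent variable [Shin, 2024].

For one fixed data table, the endpoints of $\Theta$ solve a polynomial program [Zhang et al., 2022; Duarte et al., 2024], and Bellot [2026] gives a criterion for that program to be linear. Our question concerns all weak tables of all sizes at once. To our knowledge, it has not been studied.

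Several of our tools come from work on Bell inequalities [Bell, 1964; Fine, 1982], whose parallels with causal bounds are discussed by Polson et al. [2026]. Bounding Bell expressions by singular values is standard [Epping et al., 2013]. Our constructions resemble *data hiding*, in which perfectly distinguishable states look alike under restricted measurements [Lami et al., 2018].

## 3 BOUNDS WITH WEAK COVARIATES

Let $D$ be the confounded component of $Y$, consisting of $Y$ and the observed variables linked to it by chains of latent common causes. **We assume throughout that one latent variable $U$ is a parent of every member of $D$.** All other exogenous variables of $D$ are absorbed into $U$. If $D=\{Y\}$, then $U$ is the noise of $Y$. The rest of the diagram may have any confounding.

Let $C=D\setminus\{Y\}$, which may contain $X$. Let $G^-$ be $G$ with the arrow $X\to Y$ deleted. **All arrows in Definitions 3 and 6 refer to $G^-$**, and $S\not\to A$ means that there is no arrow from $S$ to $A$.

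### 3.1 Without instruments

**Definition 3 (Instrument).** An observed variable $S\notin D$ is an *instrument for* $A\in C$ if $S\to A$ and $S\not\to Y$.

**Theorem 4.** *The set $\Theta$ equals the interval (2) for all covariate domains and all data compatible with $G$ if and only if $G$ has no instrument.*

*Proof.* See Appendix A.

In particular, when $Y$ has no hidden confounder, the diagram adds nothing to stratification.

### 3.2 With two instrumented covariates

Consider the diagram of the introduction:
$$S\to A\leftarrow U\to B\leftarrow T,\qquad U\to Y\leftarrow X. \tag{3}$$
Let $\xi^-=Y_1-Y_0$ and $\xi^+=Y_1+Y_0-1$. For $A,B\in\{-1,1\}$, define matrices $\Phi^-$ and $\Phi^+$ by
$$\Phi^\pm_{st}=\sqrt{P(s)P(t)}\;E[\xi^\pm AB\mid S=s,T=t].$$
The data determine both matrices, because $\xi^\pm$ is affine in $Y_0$ and $Y_1$. Write $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values.

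**Theorem 5.** *Suppose, as in (3), that $S,T,U$ are mutually independent, that $A=\alpha(S,U)$ and $B=\beta(T,U)$ take values $\pm1$, and that $R$ is a function of $U$. Then*
$$\frac{\tau+\|\Phi^-\|_*}{2}\ \le\ \text{PNS}\ \le\ \frac{\tau+1-\|\Phi^+\|_*}{2}. \tag{4}$$

*Proof.* See Appendix B.

These bounds can be intersected with (2). They help because a matrix with tiny entries can have a large nuclear norm.

### 3.3 Graphical criterion

**Definition 6 (Amplifier).** An *amplifier* is an instrument $S$ for some $A\in C$, together with one of the following patterns. Here $B\in C\setminus\{A\}$, and $T\notin D$ is observed.

- **(a) Crossed covariates.** $T$ is an instrument for $B$, with $S\not\to B$ and $T\not\to A$.
- **(b) Chained covariates.** $A\to B$ and $S\not\to B$.
- **(c) Crossed outcome.** $T\not\to A$, and either $T\to Y$ or $T\to B\to Y$.

Each pattern involves at most four variables besides $Y$, so the condition can be checked in polynomial time. The next two theorems are the main result.

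**Theorem 7.** *Suppose that $G$ has an amplifier. For every $\delta>0$ and every distribution $\mu$ on $\{0,1\}^2$, there is a model with diagram $G$ and finite covariate domains in which $R\sim\mu$, the data are $\delta$-weak, and $\Theta$ is a single point.*

*Proof.* See Appendix C.

**Theorem 8.** *Suppose that $G$ has no amplifier. For every $\delta>0$, all covariate domains, and all $\delta$-weak data compatible with $G$,*
$$\Theta\ \supseteq\ [\,\ell+24\delta,\ u-24\delta\,].$$

*Proof.* See Appendix D.

An interval with reversed endpoints is read as empty. The constant 24, which we have not optimized, depends neither on the diagram nor on the domains, and no positivity is assumed. Thus no diagram in our class has an intermediate behavior, such as a best possible gain of order $\sqrt\delta$.

## 4 EXAMPLES

### 4.1 TWO QUESTIONS FROM A BANK

Take diagram (3) with $p_0=p_1=\frac12$ and true PNS equal to $\theta$. For a prime $q\ge5$, Appendix C builds a population with $q^2$ questions in each bank, in which
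$$p_1(w)=\tfrac12\big(1+h(w)\big),\qquad p_0(w)=\tfrac12\big(1+(1-4\theta)h(w)\big).$$
Here $h(W)$ is symmetric about zero, $|h|\le 2/q$, and $E|h|=1/q$. The stratified bounds are therefore $[\theta/q,\ \frac12-(\frac12-\theta)/q]$. For $q=101$, all stratum rates lie between 49% and 51%, and the bounds are as follows.

| True PNS | Experiment (1) | Stratified (2) | Diagram (4) |
|---|---|---|---|
| 0 | [0, 0.5] | [0, 0.495] | 0 |
| 0.1 | [0, 0.5] | [0.001, 0.496] | 0.1 |
| 0.4 | [0, 0.5] | [0.004, 0.499] | 0.4 |

### 4.2 ONE MISSING ARROW

Add an outcome-affecting covariate $T$ to the usual instrumental-variable diagram:
$$S\to X\to Y\leftarrow T,\qquad X\leftarrow U\to Y.$$
This is pattern (c) with $A=X$, so arbitrarily weak data can identify PNS. Now add the arrow $T\to X$. The amplifier disappears, and no $\delta$-weak data can move either bound by more than $24\delta$. Formula (2) is the same for the two diagrams.

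### 4.3 BINARY COVARIATES

Large domains can be traded for more covariates by using a polynomial of the kind introduced by Mermin [1990]. Let $n\ge2$ be even. Extend (3) to $n$ pairs $S_j\to A_j\leftarrow U$, with fair coins $S_j\in\{0,1\}$ and $A_j=\alpha_j(S_j,U)\in\{\pm1\}$. Let $X$ be randomized. With $\mathrm i=\sqrt{-1}$, put
$$g=\operatorname{Re}\Big[(1-\mathrm i)\prod_j\frac{\alpha_j(0,U)+\mathrm i\,\alpha_j(1,U)}{1+\mathrm i}\Big],\qquad \hat g=\operatorname{Re}\Big[(1-\mathrm i)^{n+1}\prod_j \mathrm i^{S_j}A_j\Big].$$
Each factor in the first product is a fourth root of unity. So in every model, $g=\pm1$, $E[\hat g\mid U]=g$, and $|\hat g|=2^{n/2}$.

Write $\sigma_x=2Y_x-1$. Draw $R\sim\mu$, and draw the $2n$ potential answers uniformly subject to $g=\sigma_1$. Given $R$ and the coins, the observed answers have probability $2^{-n}(1+\sigma_1\hat g/2^n)$. By (6) below, the data are $2^{-n/2}$-weak.

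The data also give $E[\hat g\sigma_1]=1$, which forces $g=\sigma_1$ in every compatible model. Hence $E[\sigma_0\sigma_1]=E[\hat g\sigma_0]$ is identified, and so is PNS.

## 5 RESULTS FOR RANDOM POPULATIONS

The populations above were designed. Approximate identification also occurs in randomly generated ones, and the average gaps can be bounded without simulation.

In diagram (3), let $X$ be randomized, and let $S$ and $T$ be uniform on $m$ values. Let $U$ be uniform on $K$ types, each with an arbitrary fixed value of $R$. Generate a population by drawing all entries of the answer tables $\alpha$ and $\beta$ as independent fair signs. The analyst knows neither $K$ nor the tables.

**Theorem 9.** *The expected gap of the stratified bounds (2) is at least $u-\ell-\sqrt{3/K}$. The expected gap of the bounds (4) is at most $3K/(4m)$.*

*Proof.* See Appendix E.

For example, let $p_0=p_1=\frac12$, $K=2^{10}$, and $m=2^{15}$. The average gap is above $0.44$ with stratification and below $0.024$ with the diagram.

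## 6 DISCUSSION

How can covariates that predict so little identify so much? In diagram (3), each individual has a potential answer to every question, and the answers in one bank do not depend on the question drawn from the other. The full list of answers can determine $Y_1$ even though any observed pair says almost nothing about it. Different individuals reveal different pairs. The diagram lets us combine them into an unbiased estimate of a bounded function of the full list, and that function then does the work of a strong covariate.

Exact identification is a boundary case, but the bounds degrade gradually. If each answer in Section 4.1 is flipped independently with probability $\eta$, both matrices are multiplied by $(1-2\eta)^2$. The gap of (4) becomes $2\eta(1-\eta)$, however weak the covariates are.

The cost of weakness is sample size. In Section 4.3, the statistic $\hat g$ has second moment $\delta^{-2}$ for $\delta=2^{-n/2}$. The conclusions also rest entirely on the missing arrows, as Section 4.2 shows. They are most credible when the instruments are assigned by design.

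## 7 CONCLUSION

Diagrams with one latent variable in the outcome's confounded component fall into three classes. Without an instrument, stratification is tight. With an instrument but no amplifier, the diagram can improve on stratification, but weak covariates give proportionally weak gains. With an amplifier, arbitrarily weak covariates can identify the whole distribution of individual responses. We have not classified components built from several overlapping latent variables.

## References

- Artstein, Z. (1983). Distributions of random sets and random selections. *Israel J. Math.* 46.
- Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. *Physics* 1.
- Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.
- Dawid, P., Musio, M., and Murtas, R. (2017). The probability of causation. *Law, Probability and Risk* 16.
- Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. *JASA* 119.
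- Epping, M., Kampermann, H., and Bruß, D. (2013). Designing Bell inequalities from a Tsirelson bound. *Phys. Rev. Lett.* 111.
- Fine, A. (1982). Hidden variables, joint probability, and the Bell inequalities. *Phys. Rev. Lett.* 48.
- Jonzon, G., et al. (2025). Adding covariates to bounds: What is the question? arXiv:2502.03156.
- Kuroki, M. and Cai, Z. (2011). Statistical analysis of 'probabilities of causation' using co-variate information. *Scand. J. Stat.* 38.
- Lami, L., Palazuelos, C., and Winter, A. (2018). Ultimate data hiding in quantum mechanics and beyond. *Comm. Math. Phys.* 361.
- Mermin, N. D. (1990). Extreme quantum entanglement in a superposition of macroscopically distinct states. *Phys. Rev. Lett.* 65.
- Mueller, S., Li, A., and Pearl, J. (2021). Causes of effects: Learning individual responses from population data. arXiv:2104.13730.
- Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *UAI*.
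- Polson, N., Sokolov, V., and Zantedeschi, D. (2026). Bell's inequality, causal bounds, and quantum Bayesian computation: A unified framework. arXiv:2603.28973.
- Shin, M. (2024). Distributional treatment effect with latent rank invariance. arXiv:2403.18503.
- Shu, X., Lei, Z., and Li, A. (2026). General probabilities of causation with causal knowledge. arXiv:2608.12657.
- Tian, J. and Pearl, J. (2000). Probabilities of causation: Bounds and identification. *Ann. Math. Artif. Intell.* 28.
- Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. *AAAI*.
- Xie, Y. and Li, A. (2026). Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503.
- Zhang, J., Tian, J., and Bareinboim, E. (2022). Partial counterfactual identification from observational and experimental data. *ICML*.

## A Proof of Theorem 4

In all the proofs we work in $G^-$ and replace $Y$ by $R$, which is a function of $U$ and the parents of $Y$ in $G^-$. Let $O=W\setminus C$. The *inputs* $I(V)$ of a variable $V\in D$ are its parents in $O$. A subset of $W$ is *ancestral* if it contains the observed parents of its members.

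The first lemma is the component factorization of Tian and Pearl [2002], with $U$ retained.

**Lemma 10.** *Let $H\subseteq W$ be ancestral, with values $h=(o,c)$ split between $O$ and $C$. Let $C_H(o,U)$ be the result of running the mechanisms of $H\cap C$ with their inputs held at $o$. Then*
$$P(H=h,\ U\in\cdot)=\kappa(h)\,P(C_H(o,U)=c,\ U\in\cdot),$$
*where $\kappa(h)$ is the probability that the mechanisms of $H\cap O$ return $o$ when given the parent values in $h$.*

*Proof.* The event $H=h$ occurs exactly when each mechanism in $H$, given the parent values in $h$, returns its own value in $h$. For the mechanisms in $C$, this is the event $C_H(o,U)=c$. For the others, it is an event determined by exogenous variables independent of $U$. ∎

**Lemma 11.** *Suppose the data come from a model in which each variable of $O$ depends only on its own private noise. Then in every compatible model, $U$ and the variables of $O$ are mutually independent.*

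*Proof.* Let $H$ be the predecessors of $V\in O$ in a topological order of $W$. Lemma 10, applied to $H$ and to $H\cup\{V\}$, gives $V\perp U\mid H$. The data give $V\perp H$. Hence $V\perp(H,U)$, and the claim follows by induction along the order. ∎

**Convention.** In the constructions here and in Appendix C, the variables $S$ and $T$ depend only on their private noises. Unused covariates are constant, and $X$, if unused, is an independent fair coin. Lemma 11 then applies. In any compatible model the unused covariates are almost surely constant, so we substitute their values into the mechanisms.

**No instrument.** Every input of $C$ is then a parent of $Y$. By Lemma 10, $p_x(W)$ depends only on $(I(Y),C)$, and the mechanism of $Y$ can compute $C$ from $I(Y)$ and $U$. Keep all other mechanisms, and use fresh noise to draw $R$ from any coupling of Bernoulli variables with means $p_0(W)$ and $p_1(W)$. This preserves the data. The two extreme couplings and their mixtures give all of (2).

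**An instrument $S$ for $A$.** Let $R$ be a uniformly distributed function of $U$, and let $S$ be uniform on $\{0,1,2\}$. Set $A=\mathbf 1\{Y_1=S\}$ if $S<2$, and $A=1$ if $S=2$. The strata with $S<2$ determine $Y_1$, so their PNS is identified. The strata with $S=2$ have bounds $[0,\frac12]$. Thus (2) has width $\frac16$.

In any compatible model, $A=\alpha(S,U)$ and $Y_x=f_x(A,U)$. For $s=0,1$, the event $\{\alpha(s,U)=1\}$ has probability $\frac12$ and is almost surely contained in $\{f_1(1,U)=s\}$. The two containing events are disjoint, so both inclusions are equalities. Therefore
$$P(Y_0=0,Y_1=1\mid S=2)=P(A=1,Y_0=0\mid S=1).$$
So $\Theta$ is a single point and differs from (2). ∎

## B Proof of Theorem 5

Since $|\xi^-|+|\xi^+|=1$ and $E\xi^-=\tau$,
$$\text{PNS}=\frac{\tau+E|\xi^-|}{2}=\frac{\tau+1-E|\xi^+|}{2}. \tag{5}$$
Define random unit vectors by $a_s=\sqrt{P(s)}\,\alpha(s,U)$ and $b_t=\sqrt{P(t)}\,\beta(t,U)$. Independence gives $\Phi^\pm=E[\xi^\pm ab^{\mathsf T}]$. As $\|ab^{\mathsf T}\|_*=1$, convexity gives $\|\Phi^\pm\|_*\le E|\xi^\pm|$. Substituting into (5) proves (4). ∎

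## C Proof of Theorem 7

Write $\sigma_x=2Y_x-1$. Since $E|\xi^-|=(1-E[\sigma_0\sigma_1])/2$, identifying $E[\sigma_0\sigma_1]$ identifies PNS.

Suppose that the likelihood of an observation $w$ given $R$ is proportional to $1+\sigma_1h$, with $|h|\le\frac12$. Bayes' rule and $|\operatorname{Cov}(Y_x,\sigma_1)|\le\frac12$ give
$$|p_x(w)-p_x|=\frac{|h\operatorname{Cov}(Y_x,\sigma_1)|}{1+hE\sigma_1}\le|h|. \tag{6}$$

Fix a prime $q\ge\max\{5,2/\delta\}$ and put $m=q^2$. For $\lambda\in\mathbb F_q$ and $\varphi:\mathbb F_q\to\{\pm1\}$, define sign vectors indexed by $s,t\in\mathbb F_q^2$:
$$\alpha_s=\varphi(s_1+\lambda s_2),\qquad \beta_t=\varphi(t_1+\lambda t_2+\lambda^2). \tag{7}$$
We always draw $\lambda$ uniformly and independently of everything else. Let $c_{st}$ be the probability that the two arguments in (7) coincide. A monic quadratic has at most two roots, so $c_{st}\le2/q$. The average of $c_{st}$ over $(s,t)$ is $1/q$.

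**Lemma 12.** *There is an orthogonal $m\times m$ matrix $M$ such that $M\alpha=\beta$ for every $\lambda$ and $\varphi$.*

*Proof.* Let $L_\lambda$ be the space of functions $s\mapsto\psi(s_1+\lambda s_2)$, where $\psi$ is real and sums to zero. For $\lambda\ne\lambda'$, the map $s\mapsto(s_1+\lambda s_2,\ s_1+\lambda's_2)$ is a bijection. Hence the spaces $L_\lambda$ are orthogonal to one another, and they are orthogonal to the constants.

On $L_\lambda$, let $M$ replace $\psi(\cdot)$ by $\psi(\cdot+\lambda^2)$, which is an isometry of $L_\lambda$. On the orthogonal complement of $\bigoplus_\lambda L_\lambda$, let $M$ be the identity. Splitting $\varphi$ into its mean and a zero-sum part gives $M\alpha=\beta$. ∎

We use pattern (b) if it is present, otherwise (c) if it is present, and otherwise (a). Because $X$ has no children in $G^-$, it can only play the role of $A$ or $B$ in (a), of $B$ in (b), or of $A$ in (c). All of these are binary below.

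### Pattern (a), with (b) and (c) absent

*The model.* Let $U=(R,\lambda,\varphi)$ have independent components, with $R\sim\mu$ and the values of $\varphi$ independent fair signs. Let $S,T$ be uniform on $\mathbb F_q^2$, and set $A=\alpha_S$ and $B=\sigma_1\beta_T$. Then
$$P(A=a,B=b\mid s,t,R)=\tfrac14(1+\sigma_1ab\,c_{st}). \tag{8}$$
By (6), the data are $\delta$-weak.

*Identification.* An arrow between $A$ and $B$ would create pattern (b), and an arrow from either to $Y$ would create (c). So by Lemma 11, every compatible model satisfies the hypotheses of Theorem 5.

Since $\xi^\pm\sigma_1=|\xi^\pm|$, the data have $\Phi^\pm=E|\xi^\pm|\cdot E[\alpha\beta^{\mathsf T}]/m$. As $M$ is orthogonal,
$$\|E[\alpha\beta^{\mathsf T}]\|_*\ \ge\ \operatorname{tr}\big(M\,E[\alpha\beta^{\mathsf T}]\big)=E\langle\beta,M\alpha\rangle=m.$$
By (5), both bounds in (4) equal $\mu(0,1)$.

### Pattern (b)

*The model.* Use the same $U$. Index the vector $v=(\alpha,\sigma_1\beta)$ by two disjoint copies of $\mathbb F_q^2$. The orthogonal matrix
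$$N=\begin{pmatrix}0&M^{\mathsf T}\\ M&0\end{pmatrix}$$
satisfies $Nv=\sigma_1v$. Let $S=(i,j,\varepsilon)$ be uniform, where $(i,j)$ is an ordered pair of indices from opposite copies and $\varepsilon=\pm1$. Set
$$A=\begin{cases}j&\text{if }v_j=\varepsilon,\\ i&\text{otherwise,}\end{cases}\qquad B=v_A. \tag{9}$$
The triple $(S,A,B)$ is a function of $(S,v_i,v_j)$, whose likelihood has the form (8). By (6) and averaging, the data are $\delta$-weak.

*Identification.* In any compatible model, $A$ is a function of $(S,U)$, and $B=v'_A$ for a sign vector $v'$ determined by $U$. Since $S\not\to Y$, we also have $\sigma_x=\gamma_{x,A}$ for sign vectors $\gamma_x$ determined by $U$.

Fix $(i,j)$. For each $\varepsilon$, the event that setting $S=(i,j,\varepsilon)$ yields $A=j$ has probability $\frac12$ and is almost surely contained in $\{v'_j=\varepsilon\}$. The two containing events are disjoint, so both inclusions are equalities. (This is the equality case of Pearl's [1995] instrumental inequality.) Also $A\in\{i,j\}$ almost surely. Thus (9) holds with $v'$ in place of $v$.

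It follows that $A$ is uniform on the $2m$ indices given $U$, and that
$$E[-\varepsilon B\sigma_x\mathbf 1\{A=i\}\mid i,j]=\tfrac12E[\gamma_{x,i}v'_iv'_j].$$
As $N_{ij}=0$ when $i$ and $j$ lie in the same copy, the data determine
$$\Lambda_x=E\sum_i\gamma_{x,i}v'_i(Nv')_i .$$
Evaluating in the original model gives $\Lambda_1=2m$. The vectors $(\gamma_{1,i}v'_i)_i$ and $Nv'$ both have norm $\sqrt{2m}$, so they are almost surely equal by Cauchy–Schwarz. Therefore
$$E[\sigma_0\sigma_1]=\frac1{2m}E\sum_i\gamma_{0,i}\gamma_{1,i}=\frac{\Lambda_0}{2m},$$
which the data determine.

### Pattern (c), with (b) absent

If $T\to Y$, we do not use $B$. Otherwise we set $B=T$, so that $Y$ can read $T$ through $B$. In that case $B\not\to A$, since $T\to B\to A$ would be pattern (b).

*The model.* Let $U=(\lambda,\psi)$, where the values of $\psi:\mathbb F_q\to\{0,1\}^2$ are independent draws from $\mu$. Let $\varphi$ be the $Y_1$-coordinate of $\psi$, coded as $\pm1$. Let $S=(s,\varepsilon)$ be uniform on $\mathbb F_q^2\times\{\pm1\}$, and let $T=t$ be uniform on $\mathbb F_q^2$. Set
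$$A=\varepsilon\alpha_s,\qquad R=\psi(t_1+\lambda t_2+\lambda^2).$$
Then $R\sim\mu$ and $\sigma_1=\beta_t$. The sign $\alpha_s$ is independent of $\lambda$. So given $W$, the two arguments in (7) coincide with probability $c_{st}\le\delta$. When they differ, $R$ has conditional law $\mu$. Hence the data are $\delta$-weak.

*Identification.* In any compatible model, $A=\alpha'(s,\varepsilon,U)$, and $\sigma_x$ is a function of $(T,A,U)$. Write
$$\sigma_x=\gamma_{x,T}+A\zeta_{x,T},\qquad \bar\alpha_s=\tfrac12\big(\alpha'(s,1,U)-\alpha'(s,-1,U)\big),$$
where $\gamma,\zeta$ depend only on $U$ and $|\gamma_{x,t}|+|\zeta_{x,t}|=1$. Averaging over $\varepsilon$ gives $E[\varepsilon A\sigma_x\mid s,t]=E[\bar\alpha_s\gamma_{x,t}]$. So the data determine
$$\Lambda_x=E\langle\gamma_x,M\bar\alpha\rangle .$$
Evaluating in the original model gives $\Lambda_1=m$. Both $\gamma_1$ and $\bar\alpha$ have entries in $[-1,1]$. Cauchy–Schwarz therefore forces both to be sign vectors with $\gamma_1=M\bar\alpha$, almost surely.

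Hence $\zeta_1=0$, and $A=\varepsilon\bar\alpha_s$ is a fair sign independent of $(T,U)$. We conclude that
$$E[\sigma_0\sigma_1]=E[\gamma_{0,T}\gamma_{1,T}]=\Lambda_0/m,$$
which the data determine. ∎

## D Proof of Theorem 8

Write $d(\mu,\nu)=\max_E|\mu(E)-\nu(E)|$. A law on $\{0,1\}^2$ with mean vector $b$ can be *adjusted* to have any mean vector $b'\in[0,1]^2$, while moving by at most $\|b-b'\|_1$ in $d$. To do so, flip coordinate $x$, in the required direction only, with total probability $|b_x-b'_x|$.

**Lemma 13.** *Let $\eta>0$, and let $\pi$ be a probability vector on a finite set. For each index $a$, let $\mu_a$ and $\rho_a$ be laws on $\{0,1\}^2$ with*
$$\min_r\mu_a(r)\ge4\eta,\qquad d(\rho_a,\mu_a)\le\eta,\qquad \pi_a\rho_a\le\mu_a .$$
*Given independent $R_a\sim\mu_a$, there is a randomized choice of index $A$ such that $P(A=a,R_a=r)=\pi_a\rho_a(r)$ for all $a,r$.*

*Proof.* We use the weighted form of Hall's theorem [Artstein, 1983]: two probability laws on the sides of a finite bipartite graph have a coupling supported on its edges if and only if every set on one side has mass at most that of its neighborhood.

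Join each table $(r_a)_a$ to the pairs $(a,r_a)$. For arbitrary sets $E_a\subseteq\{0,1\}^2$ with $e_a=\mu_a(E_a)$, we must show
$$\sum_a\pi_a\rho_a(E_a)\le1-\prod_a(1-e_a). \tag{10}$$
This is immediate if some $E_a$ is the whole space. It follows from $\pi_a\rho_a\le\mu_a$ if at most one $E_a$ is nonempty.

Otherwise, label the two largest masses $e_1\ge e_2$. Both lie in $[4\eta,1-4\eta]$. The left side of (10) is at most
$$\min\{e_1,\ \pi_1(e_1+\eta)\}+(1-\pi_1)(e_2+\eta).$$
As a function of $\pi_1$, this is largest at $\pi_1=e_1/(e_1+\eta)$. It is therefore at most
$$e_1+\frac{\eta(e_2+\eta)}{e_1+\eta}\ \le\ e_1+\frac{2\eta e_2}{e_1}\ \le\ e_1+(1-e_1)e_2,$$
where the last step uses $e_1(1-e_1)\ge2\eta$. The final expression is at most the right side of (10). ∎

If $G$ has no instrument, the theorem follows from Theorem 4. If $u-\ell<48\delta$, there is nothing to prove. Otherwise, fix a model that produces the data, and fix $\theta\in\{\ell+18\delta,\ u-18\delta\}$.

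Let $\mu$ have means $(p_0,p_1)$ and $\mu(0,1)=\theta$. Its four atoms $\theta$, $p_1-\theta$, $1-p_0-\theta$, and $\theta-\tau$ are all at least $18\delta$. We will build a model with the same data, the same mechanisms outside $D$, and PNS within $6\delta$ of $\theta$. A coin added to $U$ mixes the models for the two values of $\theta$, which gives the whole claimed interval.

**Step 1: Levels.** Let $I_0=I(Y)$, and let $C_0$ consist of the members of $C$ that have no instrument. Their inputs lie in $I_0$.

Since (c) is absent, every other member of $C$ has all of $I_0$ among its inputs. Since (a) is absent, the input sets of these members form a chain
$$I_0\subsetneq I_1\subsetneq\dots\subsetneq I_n .$$
For $k\ge1$, let $C_k$ consist of the members with input set $I_k$. Since (b) is absent, no arrow goes from $C_k$ to $C_j$ with $j<k$. Since (c) is absent, every parent of $Y$ in $C$ lies in $C_0\cup C_1$. Let $A$ now denote the vector of parents of $Y$ in $C_1$, which has a single value if there are none. Put $F_k=(I_k,C_0,\dots,C_k)$.

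For $1\le k\le n+1$, let $H_k$ consist of the variables of $W$ that are neither in $C_k\cup\dots\cup C_n$ nor descended from it. This set is ancestral, and $H_{n+1}=W$. For $k\le n$, every member of $I_k$ is a parent of every member of $C_k\cup\dots\cup C_n$, so acyclicity gives $I_k\subseteq H_k$. The parents of $C_{<k}$ lie in $C_{<k}\cup I_k$, so $H_k\cap C=C_{<k}$. The set $H_k\cup C_k$ is also ancestral.

**Step 2: Three facts about the given model.** By Lemma 10, the law of $U$ given $H_k$ depends only on $F_{k-1}$. Also, $R$ is a function of $(U,F_1)$. This gives the first two facts.

1. The law of $U$ given $(I_1,C_0)$ depends only on $F_0$.
2. We have $p_x(F_{k-1},I_k)=p_x(F_{k-1})$ for $2\le k\le n$, and $p_x(W)=p_x(F_n)$.
3. For $w=(o,c)$ of positive probability,
$$P(w)=\kappa(w)\,P(C_0(o,U)=c_0)\prod_{k=1}^nP(c_k\mid i_k,c_{<k}).$$

For the third, apply Lemma 10 to $H_k\cup C_k$ and to $H_k$, which have the same factor $\kappa$. This gives
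$$P(c_k\mid h_k)=\frac{P(C_{\le k}(o,U)=c_{\le k})}{P(C_{<k}(o,U)=c_{<k})}.$$
The ratio depends on $h_k$ only through $(i_k,c_{<k})$. Multiplying over $k$ and applying Lemma 10 to $W$ proves Fact 3.

**Step 3: The parents of the outcome.** Fix a value $f_0=(i_0,c_0)$ of positive probability. Let $s$ range over the values of $I_1$ that occur with it. Put $\pi_{sa}=P(A=a\mid s,c_0)$. When $\pi_{sa}>0$, put $p_x^{sa}=P(Y_x=1\mid s,c_0,a)$. This is an average of stratum rates, so it is within $\delta$ of $p_x$.

Let $b_x^a$ be the probability, under the law of $U$ given $(s,c_0)$, that the mechanism of $Y$ returns 1 on the arguments $(x,f_0,a)$. By Fact 1, it does not depend on $s$. Consistency gives, whenever $\pi_{sa}>0$,
$$\pi_{sa}p_x^{sa}\ \le\ b_x^a\ \le\ 1-\pi_{sa}(1-p_x^{sa}). \tag{11}$$
Replace $b_x^a$ by the nearest point of $[p_x-\delta,p_x+\delta]$. For each such $s$, the new value lies between the old value and $p_x^{sa}$, both of which lie in the interval in (11). So (11) still holds.

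Adjust $\mu$ to a law $\mu_a$ with means $b^a$. Then $d(\mu_a,\mu)\le2\delta$, and the atoms of $\mu_a$ are at least $16\delta$.

Next we define $\rho_{sa}$, writing $\pi=\pi_{sa}$. If $\pi\in\{0,1\}$, let $\rho_{sa}=\mu_a$. When $\pi=1$, this has means $p^{sa}$ by (11). If $0<\pi<1$, then (11) shows that $(b^a-\pi p^{sa})/(1-\pi)\in[0,1]^2$. Adjust $\mu_a$ to a law $\nu$ with these means, and put
$$\rho_{sa}=\frac{\mu_a-(1-\pi)\nu}{\pi}.$$
This has total mass 1 and means $p^{sa}$, and it satisfies $\pi\rho_{sa}\le\mu_a$. Moreover,
$$d(\rho_{sa},\mu_a)=\frac{1-\pi}{\pi}\,d(\nu,\mu_a)\le\|b^a-p^{sa}\|_1\le4\delta .$$
Thus $\rho_{sa}$ is a law with atoms at least $12\delta$, and $d(\rho_{sa},\mu)\le6\delta$.

Apply Lemma 13 with $\eta=4\delta$ for each $s$, using one table of independent $R_a\sim\mu_a$. We obtain choices $A_s$ with
$$P(A_s=a,\ R_a=r)=\pi_{sa}\rho_{sa}(r). \tag{12}$$

**Step 4: The target law.** Each $w$ of positive probability determines $f_0$, $s$, and $a$. Define $P'(w,r)=P(w)\rho(r\mid w)$, where
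$$\rho(r\mid w)=\rho_{sa}(r)+\tfrac12\sum_{x=0}^1(2r_x-1)\big(p_x(w)-p_x^{sa}\big). \tag{13}$$
The correction term sums to zero over $r$ and has absolute value at most $2\delta$. So $\rho(\cdot\mid w)$ is a law. Its means are $p_x(w)$, so $P'$ reproduces the data.

The correction averages to zero given $(I_1,C_0,A)$. Hence PNS under $P'$ is within $6\delta$ of $\theta$, and $P'(a,r\mid s,c_0)$ equals (12). Finally, (13) is affine in $p_x(w)$, so Fact 2 gives
$$P'(r\mid f_{k-1},i_k)=P'(r\mid f_{k-1})\quad(2\le k\le n),\qquad P'(r\mid w)=P'(r\mid f_n). \tag{14}$$

**Step 5: A model for $P'$.** Keep the mechanisms of $O$ and $C_0$. Enlarge $U$ by independent copies of the table and choices of Step 3, one for each $f_0$, and by one independent uniform variable for each level. From the inputs and the enlarged $U$, compute in order:

- the value $c_0$, and then $a=A_s$ and $r=R_a$ from the copy for $f_0$;
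- a value $c_1$ extending $a$, drawn from $P'(c_1\mid i_1,c_0,a,r)$;
- for $k=2,\dots,n$, a value $c_k$ drawn from $P'(c_k\mid i_k,c_{<k},r)$.

On conditioning events of probability zero, choose arbitrarily, with $c_1$ still extending $a$.

For $k\ge1$, a member of $C_k$ has $I_k$ and $U$ as parents, so it can run this computation up to level $k$ and output its own coordinate. The outcome can compute $c_0$ from $I_0$ and $U$, read $a$ from its parents, and use $R_a$. So this model has diagram $G$.

Let $P'(w,r)>0$. By Lemma 10, the new model gives $(w,r)$ the probability
$$\kappa(w)\,P(C_0(o,U)=c_0)\;P'(c_1,r\mid i_1,c_0)\prod_{k=2}^nP'(c_k\mid i_k,c_{<k},r).$$
Here $P'(c_1,r\mid i_1,c_0)=P(c_1\mid i_1,c_0)\,P'(r\mid f_1)$. By Bayes' rule and (14), the $k$th factor in the product equals
$$P(c_k\mid i_k,c_{<k})\,\frac{P'(r\mid f_k)}{P'(r\mid f_{k-1})}.$$
The ratios telescope. By Fact 3 and (14), the result is $P(w)P'(r\mid f_n)=P'(w,r)$. These probabilities sum to 1, so the new model has law $P'$. ∎

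## E Proof of Theorem 9

Write $\mathbb E$ for expectation over the random answer tables, and $\xi_j$ for the value of $\xi\in\{\xi^-,\xi^+\}$ on type $j$.

**Stratified bounds.** The bounds (1) result from replacing $E|\xi|$ in (5) by $|E\xi|$. The bounds (2) result from replacing it by $E\,|E[\xi\mid W]|$.

For fixed $(s,t,a,b)$, the quantity
$$\frac1K\sum_j\xi_j\,\mathbf 1\{\alpha(s,j)=a,\ \beta(t,j)=b\}$$
has mean $E\xi/4$ and variance at most $3/(16K)$. Summing its absolute value over $(a,b)$ and averaging over $(s,t)$ gives
$$\mathbb E\,E\,|E[\xi\mid W]|\le|E\xi|+\sqrt{3/K}.$$
So each endpoint moves by at most $\frac12\sqrt{3/K}$ on average.

**Bounds (4).** Let $k$ be the number of types with $\xi_j\ne0$, and suppose $k>0$. Absorbing the signs $\xi_j$, we can write $K\Phi=\mathbf A\mathbf B^{\mathsf T}$, where $\mathbf A,\mathbf B$ are independent $m\times k$ matrices with independent entries $\pm m^{-1/2}$.

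Write $\mathbf A^{\mathsf T}\mathbf A=I+\Gamma$ and $\mathbf B^{\mathsf T}\mathbf B=I+\Delta$. The matrices $\Gamma$ and $\Delta$ are independent and symmetric, with zero diagonal. Their entries above the diagonal are uncorrelated, with mean 0 and variance $1/m$. The singular values $d_i$ of $K\Phi$ therefore satisfy
$$\mathbb E\sum_id_i^2=\mathbb E\operatorname{tr}[(I+\Gamma)(I+\Delta)]=k,$$
$$\mathbb E\sum_id_i^4=k+\mathbb E\operatorname{tr}\big[\Gamma^2+\Delta^2+\Gamma\Delta\Gamma\Delta\big]=k+k(k-1)\Big(\frac2m+\frac1{m^2}\Big)\le k\Big(1+\frac{3K}m\Big).$$
Hölder's inequality gives $\mathbb E\sum_i d_i^2\le(\mathbb E\sum_i d_i)^{2/3}(\mathbb E\sum_i d_i^4)^{1/3}$. Hence
$$\mathbb E\|\Phi\|_*\ \ge\ \frac kK\Big(1+\frac{3K}m\Big)^{-1/2}\ \ge\ \frac kK\Big(1-\frac{3K}{2m}\Big).$$
This also holds when $k=0$. The values of $k$ for $\xi^-$ and $\xi^+$ add up to $K$. The gap of (4) is $\frac12(1-\|\Phi^-\|_*-\|\Phi^+\|_*)$, so its expectation is at most $3K/(4m)$. ∎
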